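\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\paradot#1{\par\vspace{1.3ex plus 0.6ex minus 0.6ex}\noindent{\bf\boldmath #1.}}
\def\qed{\hspace*{\fill}$\square$\par}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Var{\mathbb{V}}
\def\IE{\text{\sf E}}
\def\EE{\text{\sf E$\!\!\!\!\;$E}}
\def\AE{\overline{\text{\sf E}}}
\def\ind#1{[\![#1]\!]}

\begin{document}

\title{\vspace{-4ex}\hrule height5pt\vskip 4mm
\bf\Large Learning Curves by Counting
\vskip 4mm\hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner that only memorizes, trained on $n$ features from a Zipf distribution
with exponent $1+\alpha$, has expected error $c\,n^{-\alpha/(1+\alpha)}$,
with explicit $c$ and a remainder of at most $1/(en)+o(1/n)$.
This is the main result of Hutter's \emph{Learning Curve Theory}.
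We prove it in a few lines from two facts:
an interval contains as many integers as it is long, give or take one,
and $1-u\le e^{-u}$.
The proof takes no limit in $n$, tunes no parameter,
and needs nothing about the Gamma function but its definition.
It gives explicit bounds for every $n\ge1$.
We also recover the integral formula for general distributions
and the scaling laws for the time-averaged error and its variance.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents
\newpage

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:Intro}

\paradot{Power laws from memorization}
The test error of large neural networks is often well described by a power of the data size
\cite{Hestness:17,Kaplan:20}.
Hutter \cite{Hutter:21} showed that a lookup table already behaves in this way.
If the $i$th most frequent feature has probability $\theta_i\propto i^{-(1+\alpha)}$,
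the expected error after $n$ samples is
\[
  \sum_{i=1}^\infty\theta_i(1-\theta_i)^n ~\approx~ c\,n^{-\beta}
  \qquad\text{with}\qquad \beta=\frac{\alpha}{1+\alpha}.
\]
The same mechanism underlies later accounts of neural scaling
\cite{Michaud:23,Debowski:25} and of model collapse \cite{Dohmatob:24}.
Since \cite{Hutter:21} has no numbered theorems,
we take its main theorem to be this law in the strongest form given there (Section~3 and Appendix~B):
for all $\alpha>0$, with the exact coefficient $c$, and with remainder at most $1/(en)+o(1/n)$.

\paradot{Theory: Exponentials and integrals}
The usual derivation replaces $(1-\theta_i)^n$ by $e^{-n\theta_i}$ and then the sum by an integral.
This is quick if neither step is justified;
see \cite[Sec.3]{Hutter:21} or, recently, \cite[Prop.1]{Novikov:26}.
The justification is in \cite[App.B\&D]{Hutter:21}.
It compares sum and integral by cutting both at the mode of the summand.
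For the lower bound it also introduces a tolerance $\varepsilon$,
a cut-off rank, and a rescaled sample size $n/(1-\varepsilon)$,
and finally lets $\varepsilon$ depend on $n$.
A folklore alternative reads the rescaled sum as a Riemann sum and applies dominated convergence.
It yields the leading term but not the remainder.

\paradot{Theory: Infinite urn schemes}
In probability theory the sum is called the expected missing mass,
and its leading term goes back to Karlin \cite{Karlin:67}.
The standard proof \cite[Lem.1, Prop.13\&17]{Gnedin:07}
starts from the number of $\theta_i$ above a threshold,
and uses Poissonization, integration by parts, and Karamata's theorems.
It covers all regularly varying distributions, but again gives no remainder.
The finite-sample bounds of \cite{Decrouez:16,Debowski:25} have the right exponent,
but different constants on the two sides.

\paradot{Theory: Fixed sample size}
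Closest to us are two works that also keep the factor $(1-\theta_i)^n$.
Boytsov \cite{Boytsov:17} finds the order of growth of the number of distinct features
from an integral, a binomial expansion, an alternating-sum identity, and Euler's limit formula for $\Gamma$.
Favaro and Naulet \cite{Favaro:23}, for a wider class of distributions,
compare expected occupancy counts with a ratio of Gamma functions,
bound the difference by more such ratios,
and pass to powers of $n$ by Gautschi's inequality.

\paradot{This work}
We cut the graph of $u(1-u)^n$ into horizontal slices.
The features in one slice form an interval of ranks, so we can count them to within one.
The graph has height at most $1/(en)$, and this is the remainder.
What is left is a single integral,
which the inequality $1-u\le e^{-u}$ bounds from \emph{both} sides.
The lower bound, which takes most of the effort in \cite{Hutter:21},
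thereby costs no more than the upper bound.

The ingredients are classical.
Counting features by their probability is Karlin's idea.
Slicing is the layer-cake formula,
and turning a counting error on intervals into an integration error
is the principle behind Koksma's inequality \cite[Ch.2]{Kuipers:74}.
Our bounds on the integral are a weak form of known inequalities for Gamma ratios \cite{Wendel:48}.
Our contribution is the short proof that their combination gives.
None of the cited results is assumed.

\paradot{Contents}
Section~\ref{sec:Setup} recalls the model.
Section~\ref{sec:Rates} states the main theorem, proves it in full,
and states its companion for general distributions.
Section~\ref{sec:Var} deduces the laws for the time-averaged error.
Section~\ref{sec:Extend} treats data that are only approximately Zipf,
and Section~\ref{sec:Disc} concludes.
Appendices~\ref{app:General} and~\ref{app:Var} contain two short derivations,
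neither of which is needed for the main theorem.
Appendix~\ref{app:Notation} collects the symbols.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setup}\label{sec:Setup}

Model, algorithm, and notation are those of \cite{Hutter:21}.

\paradot{The model and the algorithm}
Features $i_1,i_2,\ldots\in\{1,2,\ldots\}$ are independent with $\P[i_n=i]=\theta_i$.
Each feature has a fixed label, which is revealed after the learner has tried to predict it.
The learner keeps a table of all labels seen so far.
It answers correctly on a feature in the table, and is charged one error on any other.

\paradot{Error}
After $n$ samples the instantaneous error is $\IE_n:=\ind{i_{n+1}\notin\{i_1,\ldots,i_n\}}$.
Feature $i$ causes this error if it is missed $n$ times and then drawn.
These events are disjoint for different $i$, so
\begin{align}\label{eq:eerr}
  \EE_n ~:=~ \E[\IE_n] ~=~ \sum_{i=1}^\infty\theta_i(1-\theta_i)^n.
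\end{align}

\paradot{Zipf distribution}
For $\alpha>0$ and $C>0$ let
\begin{align}\label{eq:zipf}
  \theta_i=C\,i^{-(1+\alpha)},\qquad
  s:=\frac1{1+\alpha},\qquad
  \beta:=1-s,\qquad
  c:=s\,C^s\,\Gamma(\beta).
\end{align}
The $\theta_i$ sum to one for $C=1/\zeta(1+\alpha)$.
Hutter computes with the unnormalized choice $C=\alpha$, for which $c$ is his $c_\alpha$.
To cover both, we allow any $C>0$ and read $\EE_n$ as the sum in \eqref{eq:eerr},
leaving out terms with $\theta_i>1$ if there are any.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Expected Learning Curves}\label{sec:Rates}

We first prove the power law for Zipf data,
then look at its remainder, and finally turn to general distributions.

\paradot{Theorem 1 (Zipf-distributed data)}
\emph{Under \eqref{eq:zipf}, for every $n\ge1$,}
\begin{align}\label{eq:main}
  c\,(n+1)^{-\beta}-\frac1{en} ~~\le~~ \EE_n ~~\le~~ c\,n^{-\beta}+\frac1{en}.
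\end{align}

\paradot{Proof}
\emph{Count.}
On $[0,1]$ the function $h(u):=u(1-u)^n$ rises from $0$ to its maximum $H$ and falls back to $0$,
and $H\le\max_u ue^{-nu}=1/(en)$.
So for $0<y<H$ the slice $J_y:=\{u\in[0,1]:h(u)>y\}$ is an interval $(a,b)$ with $a>0$.
We have $\theta_i\in(a,b)$ iff $(C/b)^s<i<(C/a)^s$.
This range of ranks has length $sC^s\int_a^b u^{-s-1}du$,
and the number of integers in an interval differs from its length by at most one. Hence
\begin{align}\label{eq:slice}
  \Big|\,\#\{i:\theta_i\in J_y\} ~-~ sC^s\!\int_{J_y}u^{-s-1}du\,\Big| ~\le~ 1.
\end{align}
Integrate over $0<y<H$.
Since $\int_0^H\ind{u\in J_y}\,dy=h(u)$, and non-negative sums and integrals commute,
\begin{align}\label{eq:count}
  \Big|\,\EE_n ~-~ sC^s\!\int_0^1u^{-s}(1-u)^n\,du\,\Big| ~\le~ H ~\le~ \frac1{en}.
\end{align}

\noindent\emph{Squeeze.}
Let $t:=-\ln(1-u)\ge u$.
The integrand in \eqref{eq:count} is $u^{-s}e^{-nt}$,
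so it lies between $t^{-s}e^{-nt}$ and $u^{-s}e^{-nu}$.
With $du=e^{-t}dt$ this gives
\[
  \frac{\Gamma(\beta)}{(n+1)^\beta}
  =\int_0^\infty\! t^{-s}e^{-(n+1)t}dt
  ~\le~ \int_0^1\! u^{-s}(1-u)^n du
  ~\le~ \int_0^\infty\! u^{-s}e^{-nu}du
  =\frac{\Gamma(\beta)}{n^\beta}.
\]
Inserting these bounds into \eqref{eq:count} proves \eqref{eq:main}.\qed

\paradot{The remainder}
Since $n^{-\beta}-(n+1)^{-\beta}\le\beta n^{-1-\beta}$, Theorem~1 implies
\begin{align}\label{eq:rem}
  \big|\EE_n-c\,n^{-\beta}\big| ~\le~ \frac1{en}+\frac{\beta c}{n^{1+\beta}}.
\end{align}
This is Hutter's result, with an explicit term in place of his $o(1/n)$.

No constant below $1/e$ makes the upper bound in \eqref{eq:main} true for all $\alpha$ and $n$.
To see this, take $C=1/\zeta(1+\alpha)$ and $n=\lfloor1/\theta_2\rfloor$, and let $\alpha\to\infty$.
Then $n\EE_n\ge n\theta_2(1-\theta_2)^n\to1/e$,
whereas $n\cdot cn^{-\beta}=s\Gamma(\beta)(Cn)^s\le2s\Gamma(\beta)\to0$.

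Hutter reaches the Zipf law through an integral formula for general $\theta_i$.
We did not need it, but it comes out of the same slicing (Appendix~\ref{app:General}).

\paradot{Theorem 2 (general data)}
\emph{Let $\theta_i\in[0,1]$ be summable,
and let $f:(0,\infty)\to[0,\infty)$ be non-increasing with $f(i)=\theta_i$.
Then for every $n\ge1$,
\[
  \Big|\,\EE_n-\int_0^\infty f(x)e^{-nf(x)}dx\,\Big| ~\le~ \frac1{en}+\frac{r_n}{n},
  \qquad\text{where}\qquad
  r_n:=\sum_{i=1}^\infty\theta_i\,(n\theta_i)^2e^{-n\theta_i},
\]
and $r_n\to0$ as $n\to\infty$.}

\vspace{1ex}
If $f$ is continuously differentiable with $f'<0$ and $f(0+)=\infty$,
the substitution $u=f(x)$ turns the integral into
$\int_0^\infty ue^{-nu}/|f'(f^{-1}(u))|\,du$, the form used in \cite[App.B]{Hutter:21}.
The condition $\theta_i\ge\frac12\theta_{i-1}$ invoked there is not required.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
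\section{Learning Curve Variance}\label{sec:Var}

We now consider the time-averaged error $\AE_N:=\frac1N\sum_{n=0}^{N-1}\IE_n$,
and assume $\sum_i\theta_i=1$.
Its mean and variance are both controlled by the expected curve $\EE_n$,
so it suffices to sum \eqref{eq:rem}.

\paradot{Mean and variance from the expected curve}
Let $\Phi_N:=\sum_{n=0}^{N-1}\EE_n$ and $W_N:=\sum_{n=N}^{2N-1}\EE_n$.
Then $N\E[\AE_N]=\Phi_N$, and for every distribution and every $N\ge1$,
\begin{align}\label{eq:var}
  W_N-N\,\EE_{N-1}^2 ~\le~ N^2\,\Var[\AE_N] ~\le~ W_N.
\end{align}
This is a standard covariance estimate for urn schemes, cf.\ \cite[Sec.2--4]{Gnedin:07}.
We derive it in Appendix~\ref{app:Var}.

\paradot{Zipf case}
Let $c':=c/s=C^s\Gamma(\beta)$.
Summing $\EE_n=cn^{-\beta}+O(1/n)$ gives
\[
  \Phi_N=c'N^s+O(\ln N) \qquad\text{and}\qquad W_N=(2^s-1)\,c'N^s+O(1),
\]
while $N\EE_{N-1}^2=O(N^{s-\beta})=o(N^s)$. Hence, as $N\to\infty$,
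\begin{gather*}
  \E[\AE_N]\sim c'N^{-\frac{\alpha}{1+\alpha}},\qquad
  \Var[\AE_N]\sim(2^s-1)\,c'N^{-\frac{1+2\alpha}{1+\alpha}},\\
  \frac{\sqrt{\Var[\AE_N]}}{\E[\AE_N]}\sim\sqrt{\frac{2^s-1}{c'}}\;N^{-\frac1{2+2\alpha}}.
\end{gather*}
These are the rates of \cite[Sec.4]{Hutter:21}, where the variance is treated heuristically.
As statements about the number of occupied urns they go back to \cite{Karlin:67}.

\paradot{General case}
By \eqref{eq:var}, the ratio of standard deviation to mean is at most $\sqrt{W_N}/\Phi_N$.
Hutter's case distinction shows that this always tends to zero.
If $\Phi_N\to\infty$, use $W_N\le\Phi_N$, which holds because $\EE_n$ is non-increasing.
Otherwise $W_N=\Phi_{2N}-\Phi_N\to0$, while $\Phi_N\ge\EE_0=1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extensions}\label{sec:Extend}

The exact Zipf form entered the proof of Theorem~1 only through the count \eqref{eq:slice}.
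A less accurate count gives the same law with a larger remainder.

\paradot{Approximately Zipf data}
For any distribution let $x_i:=(C/\theta_i)^s$, which equals $i$ under \eqref{eq:zipf}.
Suppose that for some $\delta,D\ge0$,
\[
  \big|\#\{i:x_i\le x\}-x\big| ~\le~ \delta x+D \qquad\text{for all } x>0.
\]
By taking left limits, the same holds for $\#\{i:x_i<x\}$.
So \eqref{eq:slice} is valid with right-hand side $2\delta(C/a)^s+2D$.
Now $a\ge h(a)=y$ and $\int_0^H y^{-s}dy\le n^{-\beta}/\beta$.
Therefore \eqref{eq:main} holds with $1/(en)$ replaced on both sides by
\[
  \frac{2D}{en}+\frac{2\delta C^s}{\beta}\,n^{-\beta}.
\]

\paradot{Examples}
For $\theta_i=i^{-\alpha}-(i+1)^{-\alpha}$ and $C=\alpha$,
the mean value theorem gives $i<x_i<i+1$, so $\delta=0$ and $D=2$ will do.
Thus $\EE_n=c_\alpha n^{-\beta}+O(1/n)$ for a properly normalized distribution,
with exactly Hutter's coefficient.
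If we only know that $\theta_i\sim Ci^{-(1+\alpha)}$, then $x_i/i\to1$,
so every $\delta>0$ is admissible with a suitable $D$.
Hence $\EE_n\sim cn^{-\beta}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:Disc}

\paradot{Summary}
The Zipf learning curve, with coefficient and remainder, follows from one count and one squeeze.
The saving has two sources.
First, a horizontal slice handles the rising and the falling part of the summand together,
and gives the upper and the lower bound together.
Second, we pass to exponentials only after the sum has become an integral.
Inside the sum, $1-u\le e^{-u}$ gives only an upper bound,
and the reverse direction needs a second-order estimate.
Inside the integral we are free to change variables,
and the same inequality gives the lower bound at the price of replacing $n$ by $n+1$.

\paradot{Limitations}
We have simplified the proof of a known law and left the model as it was.
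In particular, we say nothing new about learners that generalize.
Slowly varying corrections to the Zipf law, which the urn literature covers, are not treated.
The constant $1/e$ is optimal uniformly in $\alpha$,
but we do not claim that the remainder is optimal for a fixed $\alpha$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\addcontentsline{toc}{section}{\refname}
\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of the Integral Formula}\label{app:General}

We prove Theorem~2. Let $g(x):=f(x)e^{-nf(x)}\le1/(en)$.
For $y>0$ the slice $\{x>0:g(x)>y\}$ is the preimage of an interval under the monotone function $f$,
hence an interval. It is bounded, because $g(x)\le f(x)\to0$ as $x\to\infty$.
Its length and its number of integers differ by at most one.
Integrating over $0<y<1/(en)$ gives
\[
  \Big|\sum_{i=1}^\infty\theta_ie^{-n\theta_i}-\int_0^\infty g(x)\,dx\Big| ~\le~ \frac1{en},
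\]
which is the estimate of \cite[App.D]{Hutter:21} for this $g$.
For $0\le\theta\le1$ we have $1\ge(1-\theta)e^\theta\ge1-\theta^2$.
Taking $n$th powers and using Bernoulli's inequality yields the familiar bound
(see e.g.\ \cite[Lem.1]{Gnedin:07})
\[
  0 ~\le~ e^{-n\theta}-(1-\theta)^n ~\le~ n\theta^2e^{-n\theta}.
\]
So $0\le\sum_i\theta_ie^{-n\theta_i}-\EE_n\le r_n/n$.
Finally, $r_n\to0$ by dominated convergence,
since $\sum_i\theta_i<\infty$, and $v^2e^{-v}$ is bounded on $[0,\infty)$ and vanishes at infinity.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of the Variance Bounds}\label{app:Var}

We prove \eqref{eq:var}.
The learner errs once per distinct feature,
so $N\AE_N=\sum_iZ_i$ with $Z_i:=\ind{i\in\{i_1,\ldots,i_N\}}$.
The $Z_i$ are non-negative with sum at most $N$, so the variance may be expanded term by term.
The diagonal contributes
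\[
  \sum_i\Var[Z_i] ~=~ \sum_i\big[(1-\theta_i)^N-(1-\theta_i)^{2N}\big]
  ~=~ \sum_i\sum_{n=N}^{2N-1}\theta_i(1-\theta_i)^n ~=~ W_N.
\]
For $i\ne j$ let $p:=(1-\theta_i)(1-\theta_j)$ and $q:=1-\theta_i-\theta_j=p-\theta_i\theta_j\ge0$.
The covariance of $Z_i$ and $Z_j$ equals that of $1-Z_i$ and $1-Z_j$, which is $q^N-p^N$. Now
\[
  0 ~\le~ p^N-q^N ~\le~ N(p-q)p^{N-1}
  ~=~ N\cdot\theta_i(1-\theta_i)^{N-1}\cdot\theta_j(1-\theta_j)^{N-1}.
\]
Summed over $i\ne j$, the right-hand side is at most $N\EE_{N-1}^2$.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{List of Notation}\label{app:Notation}

\begin{tabbing}
  \hspace{0.18\textwidth} \= \kill
  {\bf Symbol}        \> {\bf Meaning} \\[0.5ex]
  $\ind{\cdot}$, $\#$ \> indicator of a statement, size of a set \\[0.5ex]
  $\P,\E,\Var$        \> probability, mean, variance \\[0.5ex]
  $\sim$              \> the ratio of the two sides tends to one \\[0.5ex]
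  $\theta_i$          \> chance of drawing feature $i$ \\[0.5ex]
  $\alpha,C$          \> Zipf parameters, $\theta_i=Ci^{-(1+\alpha)}$ \\[0.5ex]
  $s,\beta$           \> exponents $1/(1+\alpha)$ and $\alpha/(1+\alpha)$ \\[0.5ex]
  $c,c'$              \> coefficients $sC^s\Gamma(\beta)$ and $C^s\Gamma(\beta)$ \\[0.5ex]
  $\IE_n,\EE_n$       \> error after $n$ samples, and its mean \\[0.5ex]
  $\AE_N$             \> average of $\IE_0,\ldots,\IE_{N-1}$ \\[0.5ex]
  $\Phi_N,W_N$        \> sums of $\EE_n$ over $0\le n<N$ and over $N\le n<2N$ \\[0.5ex]
  $h,H,J_y$           \> the function $u(1-u)^n$, its maximum, its slice at height $y$ \\[0.5ex]
  $f$                 \> non-increasing interpolation of the $\theta_i$
\end{tabbing}

\end{document}
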